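\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\Pdim}{Pdim}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\past}{past}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

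\title[Fat-shattering dimension of quantum circuits]
{Fat-shattering dimension of quantum circuits with product probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how depth and precision affect the expressive power of quantum
circuits with product inputs and rank-one product measurements, for qudits of
fixed dimension. Among fixed architectures with at most $\gamma$ two-qudit gates
and depth at most $\delta$, the largest fat-shattering dimension at margin
$\alpha\le 1/4$ is $\Theta(\gamma\min\{\delta+\log\log(1/\alpha),\log\gamma\})$.
For the brickwork architecture on $n\ge\delta$ qudits, it is
$\Theta(n\delta\min\{\log\delta+\log\log(1/\alpha),\log n\})$. If the wiring may
vary, one layer already attains the maximum, $\Theta(\gamma\log\gamma)$. As an
application, we find the worst-case sample complexity of the realizable circuit
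learning problem of Caro and Datta, in which the labels are exact probabilities.
For depth bounds $\delta\ge3$ and learners that may be improper, the result is
tight up to a constant factor in size, depth, margin, accuracy and confidence
simultaneously.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A basic experiment on a quantum circuit $U$ prepares a product state $\ket y$,
runs the circuit, and tests whether the output is the product state $\ket x$. We
call the pair $(x,y)$ a \emph{probe}. As the gates vary, the success probabilities
$|\bra xU\ket y|^2$ form a class of real-valued functions of the probe. The
combinatorial dimensions of this class govern how much data is needed to predict
the results of new experiments.

\citet{CD20} bounded the pseudo-dimension of this class. For fixed qudit
dimension, size $\gamma$ and depth $\delta$, they obtained $O(\gamma\log\gamma)$
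when the architecture is fixed and $O(\delta\gamma^2\log\gamma)$ when it is
variable. They deduced that circuits can be PAC-learned, and asked whether the
dependence on size and depth is tight. Their learning theorem uses the
pseudo-dimension only as an upper bound on the fat-shattering dimension, which
disregards differences in probability below a margin $\alpha$. To know how far
that theorem can be improved, one has to understand the latter quantity.

In this work we determine it up to constant factors. Depth turns out to matter in
the opposite case from the one that the bounds above suggest. For variable
architectures it is irrelevant in the worst case. For fixed architectures, the
number of bits per gate that probes can read at constant margin grows linearly
with the depth, until it saturates at order $\log\gamma$. Precision can replace
depth, but only at a doubly exponential rate: margin $\alpha$ is worth about
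$\log\log(1/\alpha)$ layers.

A lower bound on the fat-shattering dimension does not by itself limit a learner
who sees exact probabilities, since one real label may reveal many bits. We
therefore construct circuits whose probabilities on the shattered set take exactly
two values. This gives matching bounds on the sample complexity as well.

\subsection{Related Work}

\citet{Aar07} used the fat-shattering dimension to study the learnability of
quantum states. For circuits, covering arguments give generalization bounds of
order $\sqrt{\gamma\log\gamma/m}$ from $m$ examples \citep{Caro22}, and recent
margin bounds contain a similar logarithm \citep{RHP26}. \citet{Zhao24} determine
the cost of learning states and unitaries of bounded gate complexity up to
logarithmic factors in the number of gates. \citet{Huang24} learn shallow circuits
efficiently from experiments whose distribution the learner chooses. Here the
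distribution of the probes is arbitrary.

The closest lower bound we know of is in \citet[Sec.~10.30.1]{Senge26}. It reports
sets of size $\Theta(\gamma\log\gamma)$ shattered at constant margin, so that the
logarithm of \citet{Caro22} is needed in the worst case over data and
architectures. We therefore make no claim to the saturated value
$\gamma\log\gamma$ itself. Our contributions are the dependence on depth and
margin, including upper bounds below $\gamma\log\gamma$, and lower bounds that
survive exact labels. A classical analogue is the linear growth with depth of the
VC-dimension of ReLU networks \citep{BHLM19}.

Several ingredients of the proofs are borrowed. Chebyshev polynomials were used for
approximate inclusion--exclusion by \citet{LN90}, and polynomial approximations
were applied to shallow circuits by \citet{BGM21} and \citet{AM23}. Treating small
and large expected numbers of violations separately is familiar from
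\citet{EGLNV92}, and the coloring argument for dependent variables is that of
\citet{Jan04}. The lower bounds use a variant of the coin-weighing construction of
\citet{Lin71}, phase estimation \citep{CEMM98}, postselected teleportation
\citep{TD04}, and digit extraction in the spirit of \citet{BMM98}. The last part of
the Appendix is related to the logarithmic growth of the VC-dimension under unions
\citep{EA07}.

\subsection{Overview of Results}

Logarithms are to base $2$. For $0<\alpha\le1/4$ and $\gamma\ge2$ we write
\[
 \lambda(\alpha)=\log\log\frac1\alpha\ge1,\qquad
 \Phi(\gamma,\delta,\alpha)=\gamma\cdot\min\{\delta+\lambda(\alpha),\ \log\gamma\}.
\]
The following statements concern product probes and a fixed qudit dimension. They
hold both for unitary gates and for general quantum operations.

\begin{theorem*}[Fat-shattering bounds, Informal]
Let $0<\alpha\le1/4$.
\begin{itemize}
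\item \textbf{Theorem \ref{thm:fixed}:} The largest $\alpha$-fat-shattering
dimension of a fixed architecture of size at most $\gamma$ and depth at most
$\delta$ is $\Theta(\Phi(\gamma,\delta,\alpha))$.
\item \textbf{Theorem \ref{thm:variable}:} For variable architectures, in the worst
case over the number of qudits, it is $\Theta(\gamma\log\gamma)$ for every
$\delta\ge1$.
\item \textbf{Theorem \ref{thm:brick}:} For the brickwork architecture of depth
$\delta\le n$ on $n$ qudits, it is
$\Theta(n\delta\min\{\log\delta+\lambda(\alpha),\log n\})$.
\end{itemize}
\end{theorem*}

\begin{theorem*}[Learnability, Informal]
Suppose that probes drawn from an unknown distribution are labeled with their exact
probabilities under a circuit of known architecture. The learner may output any
function. With probability $1-\eta$, it must be correct to within $\beta$ on all
but an $\varepsilon$ fraction of the probes, where $\beta\le1/4$,
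$\varepsilon\le1/8$ and $\eta\le1/100$. For $\delta\ge3$, in the worst case over
architectures of size at most $\gamma$ and depth at most $\delta$,
\[
 \Theta\left(\frac{\Phi(\gamma,\delta,\beta)+\log(1/\eta)}{\varepsilon}\right)
\]
examples are necessary and sufficient. If the architecture is unknown, $\Phi$ is
replaced by $\gamma\log\gamma$.
\end{theorem*}

Sec.~\ref{sec:prelim} fixes notation and collects classical tools.
Sec.~\ref{sec:bounds} contains the dimension bounds and Sec.~\ref{sec:learning} the
application to learning. Sec.~\ref{sec:open} lists open problems. The brickwork
theorem is proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum Circuits and Probes}

An \emph{architecture} $\cN$ on $n$ qudits of dimension $d\ge2$ is a sequence of
layers, each consisting of disjoint pairs of qudits. The pairs are the gate
positions. Their number is the size, and the number of layers is the depth.
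Following \citet{CD20}, we require every qudit to meet at least one gate.

A \emph{probe} is a pair $z=(x,y)$ of product unit vectors in
$(\IC^d)^{\otimes n}$. Placing a completely positive, trace-non-increasing map
$T_g$ at each position $g$ gives an operation $T$ on all qudits, and a function
\[
 f(x,y)=\bra x\,T(\ket y\bra y)\,\ket x .
\]
We write $\cG_\cN$ for the class of these functions and $\cF_\cN\subseteq\cG_\cN$
for the subclass with unitary gates. These are the variable-input classes used for
learning in \citet[Secs.~3.3 and 4.2]{CD20}. For given $n$, the unions over all
architectures of size at most $\gamma$ and depth at most $\delta$ are denoted by
$\cG_{\delta,\gamma}$ and $\cF_{\delta,\gamma}$.

Let $\xi\in\IR^s$ list the real and imaginary parts of the matrix entries of the
gates. Thus $s=2d^4\gamma$ for unitaries and $s=2d^8\gamma$ for operations. For a
fixed probe, $f_\xi(z)$ is a polynomial of degree at most $2\gamma$ in $\xi$.

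The \emph{past} of a gate $g$ consists of $g$ and all gates from which a directed
path of wires leads to $g$. The \emph{future} is defined symmetrically. The
\emph{light-cone size} $L$ of $\cN$ is the largest cardinality of the past or the
future of a gate. Each gate has at most two immediate predecessors and two
immediate successors, so $L<2^\delta$.

Our lower bounds use unitary gates on qubits. They carry over to any $d$ by
extending each gate by the identity outside $\IC^2\otimes\IC^2$. A one-qubit gate
counts as a two-qubit gate with a private partner that is prepared and tested in
$\ket0$. The \emph{controlled phase} with angle $\theta$ is
$\mathrm{diag}(1,1,1,e^{i\theta})$.

\subsection{Classical Learning Theory and Complexity Measures}

\begin{definition}
A real-valued class $\cF$ \emph{$\alpha$-shatters} $z_1,\dots,z_m$ if there are
thresholds $t_1,\dots,t_m$ such that, for every $b\in\{0,1\}^m$, some $f\in\cF$
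satisfies $f(z_i)\ge t_i+\alpha$ when $b_i=1$ and $f(z_i)\le t_i-\alpha$ when
$b_i=0$. The largest such $m$ is $\fat_\cF(\alpha)$. The pseudo-dimension
$\Pdim(\cF)$ is the VC-dimension of the functions
$(z,t)\mapsto\mathbf 1[f(z)\ge t]$, $f\in\cF$.
\end{definition}

Always $\fat_\cF(\alpha)\le\Pdim(\cF)$. Lower bounds for learning require a stronger
form of shattering.

\begin{definition}
A family of circuits \emph{stores $m$ bits with contrast $c>0$} if there are $m$
probes on which its functions realize every vector in $\{0,c\}^m$. A probe is
\emph{neutral} for the family if all its functions take the value $1$ there.
\end{definition}

Storing $m$ bits with contrast $c\ge2\alpha$ implies that $m$ probes are
$\alpha$-shattered. If a family has a neutral probe, then $t$ independent copies on
disjoint qubits store $tm$ bits with the same contrast: to read one copy, apply the
neutral probe to all the others.

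We use two standard counting arguments. The first is the method of \citet{GJ95}.

\begin{lemma}\label{lem:count}
Let $\mathcal H$ be a union of $A$ families of $\{0,1\}$-valued functions, each
parametrized by a subset of $\IR^s$. Suppose that in each family the value at each
input is determined by the signs of at most three polynomials of degree at most
$D\ge1$ in the parameter. Then $\VC(\mathcal H)=O(s\log(2D)+\log A)$.
\end{lemma}

\begin{proof}
Any $M\ge s$ polynomials of degree at most $D$ in $s$ variables have at most
$(8eDM/s)^s$ sign vectors in $\{-1,0,1\}^M$ (\citealp{War68};
\citealp[Corollary~2.1]{GJ95}). If $m=us$ points are shattered, with $u\ge1$, then
$2^m\le A(24eDu)^s$. Since $\log u\le u/2+1$, this gives
$m\le2s\log(48eD)+2\log A$.
\end{proof}

\begin{lemma}\label{lem:perm}
Let $k\ge1$ and $q=2^k$. To a bijection $\sigma:\{0,1\}^k\to\IZ_q$ associate the
array of bits $(\sigma^{-1}(p)_\nu)_{p\in\IZ_q,\,1\le\nu\le k}$. There is a set of
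more than $qk/10$ positions on which these arrays realize all patterns.
\end{lemma}

\begin{proof}
There are $q!\ge q^{q/2}=2^{qk/2}$ distinct arrays. If no such set existed, the
Sauer--Shelah lemma would bound their number by
$\sum_{i\le qk/10}\binom{qk}{i}\le2^{H(1/10)qk}$, where $H$ is the binary entropy.
But $H(1/10)<1/2$.
\end{proof}

Finally, we recall the sample complexity of binary classification. The usual
measurability conventions apply throughout.

\begin{theorem}\label{thm:pac}
Let $0<\varepsilon\le1/8$, $0<\eta\le1/100$ and $V\ge2$. Consider realizable
learning of a binary class $\mathcal H$ to error $\varepsilon$, with failure
probability $\eta$, under arbitrary distributions.
\begin{enumerate}
\item[(a)] \citep{BEHW89} If $\VC(\mathcal H)\le V$, then after
$O((V\log(1/\varepsilon)+\log(1/\eta))/\varepsilon)$ examples, with probability at
least $1-\eta$, every consistent member of $\mathcal H$ has error at most
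$\varepsilon$.
\item[(b)] \citep[Theorem~2]{Han16} For each $m$ there is a list, of odd length and
depending only on $m$, of subsets of $\{1,\dots,m\}$ with the following property.
If $\VC(\mathcal H)\le V$, run any fixed rule that returns a consistent member of
$\mathcal H$ on each of the corresponding subsamples. The majority vote of the
results succeeds with $m=O((V+\log(1/\eta))/\varepsilon)$.
\item[(c)] \citep{BEHW89,EHKV89} If $\VC(\mathcal H)\ge V$, every learner needs
$\Omega((V+\log(1/\eta))/\varepsilon)$ examples.
\end{enumerate}
\end{theorem}

\section{Fat-Shattering Bounds for Quantum Circuits}\label{sec:bounds}

Implied constants are absolute unless they carry the subscript $d$.

\subsection{Fixed Circuit Structure: Upper Bound}

We begin with a bound that applies to each individual architecture.

\begin{theorem}\label{thm:upper}
Let $\cN$ have size $\gamma$ and light-cone size $L$, and let $0<\alpha\le1/4$. Then
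\[
 \fat_{\cF_\cN}(\alpha)
 =O\bigl(d^4\gamma\cdot\min\{\log L+\lambda(\alpha),\ \log(2\gamma)\}\bigr).
\]
The same holds for $\cG_\cN$ with $d^8$ in place of $d^4$.
\end{theorem}

The factor $\log\gamma$ in the pseudo-dimension bound is the logarithm of the degree
of $f_\xi(z)$. We show that, up to a small additive error, two polynomials of degree
independent of $\gamma$ suffice. The probabilistic step is the following.

\begin{lemma}\label{lem:cheb}
For integers $\chi,\ell\ge1$ there is a real polynomial $P$ of degree
$K=64\chi\ell^2$ with the following property. Let $B$ be a finite sum of Bernoulli
variables that can be partitioned into $\chi$ classes, each consisting of mutually
independent variables.
\begin{enumerate}
\item[(i)] If $\IE B>\chi\ell$, then $\IP[B=0]\le e^{-\ell}$.
\item[(ii)] If $\IE B\le\chi\ell$, then $|\IP[B=0]-\IE P(B)|\le e^{-\ell}$.
\end{enumerate}
\end{lemma}

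\begin{proof}
Let $B^{(1)},\dots,B^{(\chi)}$ be the sums over the classes. In case (i), some class
has $\IE B^{(j)}>\ell$, and independence gives
$\IP[B=0]\le\IP[B^{(j)}=0]\le\exp(-\IE B^{(j)})\le e^{-\ell}$.

In case (ii), H\"older's inequality and independence within the classes give
\begin{equation}\label{eq:mgf}
 \IE e^{B/\chi}\le\prod_{j=1}^\chi\bigl(\IE e^{B^{(j)}}\bigr)^{1/\chi}
 \le e^{(e-1)\IE B/\chi}\le e^{2\ell}.
\end{equation}
Let $C_K$ be the Chebyshev polynomial of degree $K$, put $R=4K\chi$, and define
\[
 P(t)=\frac{C_K(1+2(1-t)/R)}{C_K(1+2/R)} .
\]
Then $P(0)=1$. For $v\ge1$ we have $C_K(v)\ge\frac12(v+\sqrt{v^2-1})^K$, so the
denominator is at least
\[
 \tfrac12\bigl(1+2/\sqrt R\bigr)^K\ge\tfrac12e^{K/\sqrt R}=\tfrac12e^{4\ell}.
\]
Now let $t\ge1$ and $u=1+2(1-t)/R\le1$. If $u\ge-1$, then $|C_K(u)|\le1$. Otherwise
$1<|u|\le2t/R$, and
\[
 |C_K(u)|\le(2|u|)^K\le(4t/R)^K\le e^{4Kt/R}=e^{t/\chi}.
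\]
Hence $|P(t)|\le2e^{-4\ell}e^{t/\chi}$ for all $t\ge1$. By \eqref{eq:mgf}, the error
in (ii) is at most $2e^{-2\ell}\le e^{-\ell}$.
\end{proof}

\begin{lemma}\label{lem:surrogate}
Let $\cN$ have light-cone size $L$, and let $\ell\ge1$ be an integer. For each probe
$z$ there are real polynomials $\mu_z,p_z$ in $\xi$, of degree at most
$128L^3\ell^2$, such that
\[
 \tilde f_\xi(z):=
 \begin{cases}p_z(\xi)&\text{if }\mu_z(\xi)\le L^2\ell,\\ 0&\text{otherwise}\end{cases}
\]
satisfies $|\tilde f_\xi(z)-f_\xi(z)|\le e^{-\ell}$ for every admissible choice
$\xi$ of gates. This holds both for unitaries and for operations.
\end{lemma}

\begin{proof}
Complete each operation $T_g$ to a two-outcome instrument by adding the failure
branch
\[
 T_g^\perp(\rho)=\bigl(\tr\rho-\tr T_g(\rho)\bigr)\ket{00}\bra{00}.
\]
This map is completely positive and affine in $T_g$, and $T_g+T_g^\perp$ preserves
the trace. For unitary gates it vanishes. After the last gate on qudit $i$, perform
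the measurement $\{\ket{x_i}\bra{x_i},\,I-\ket{x_i}\bra{x_i}\}$, and regard it as
part of that gate. Run the resulting process on $\ket y$. Let $B_g=1$ if gate $g$
takes its failure branch or one of its measurements has the second outcome, and let
$B_g=0$ otherwise. With $B=\sum_gB_g$, we have
\[
 f_\xi(z)=\IP[B=0].
\]

For a set $S$ of gates, let $\past(S)$ be the union of their pasts. This set is
closed under taking predecessors, so its gates can be executed first. The remaining
instruments preserve the trace once their outcomes are summed over. The joint law of
$(B_g)_{g\in S}$ can therefore be computed in the subcircuit $\past(S)$. This has
two consequences.

First, $\IE\prod_{g\in S}B_g$ is affine in each of at most $|S|L$ operations $T_g$
and does not depend on the others. It is thus a polynomial in $\xi$ of degree at
most $2|S|L$. The factor $2$ accounts for $T_g(\rho)=U_g\rho U_g^\dagger$ in the
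unitary case.

Second, variables $B_g$ whose gates have pairwise disjoint pasts are mutually
independent. Indeed, of two gates that share a qudit, one lies in the past of the
other. Disjoint pasts therefore act on disjoint sets of qudits, and the input is a
product state.

The past of $g$ meets the past of $g'$ only if $g'$ is in the future of some gate in
the past of $g$. There are at most $L^2$ such $g'$, including $g$ itself. Greedy
coloring thus partitions the variables into $\chi=L^2$ classes, possibly empty, as
required by Lemma~\ref{lem:cheb}. Set $\mu_z=\IE B$ and $p_z=\IE P(B)$. Since
$B_g^2=B_g$, the variable $P(B)$ is a fixed linear combination of products
$\prod_{g\in S}B_g$ with $|S|\le K$. Both degrees are therefore at most
$2LK=128L^3\ell^2$, and Lemma~\ref{lem:cheb} gives the error bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\ell=\lceil\ln(1/\alpha)\rceil+1$, so that $e^{-\ell}<\alpha$. If the
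functions $f_\xi$ $\alpha$-shatter probes $z_i$ with thresholds $t_i$, then the
functions $(z,t)\mapsto\mathbf 1[\tilde f_\xi(z)\ge t]$ shatter the pairs
$(z_i,t_i)$. Each of their values is determined by the signs of $\mu_z-L^2\ell$ and
$p_z-t$. By Lemma~\ref{lem:count}, the number of probes is
$O(s\log(2L\ell))=O(s(\log L+\lambda(\alpha)))$. Applying the same lemma to
$f_\xi(z)-t$ gives $O(s\log(2\gamma))$, as in \citet{CD20}.
\end{proof}

\subsection{Fixed Circuit Structure: Lower Bound}

Since $L<2^\delta$, Theorem~\ref{thm:upper} gives a bound in terms of size, depth and
margin. That bound is attained throughout the parameter range.

\begin{theorem}\label{thm:fixed}
Let $\gamma\ge2$, $\delta\ge1$ and $0<\alpha\le1/4$. With the maximum taken over
architectures of size at most $\gamma$ and depth at most $\delta$,
\[
 \max_\cN\fat_{\cF_\cN}(\alpha)=\Theta_d\bigl(\Phi(\gamma,\delta,\alpha)\bigr).
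\]
The same holds for $\cG_\cN$.
\end{theorem}

For $\delta\ge3$ we prove the lower bound in the exact form needed for learning.

\begin{proposition}\label{prop:store}
Let $\gamma\ge2$, $\delta\ge3$ and $0<\alpha\le1/4$. There is an architecture of size
at most $\gamma$ and depth at most $\delta$ whose unitary circuits store
$\Omega(\Phi(\gamma,\delta,\alpha))$ bits, and at least two, with contrast greater
than $2\alpha$.
\end{proposition}

Phase estimation reads $k$ bits of an angle $\varphi$ exactly, provided that the
phases $j\varphi$ are available for all $j<2^k$. Producing them by repetition would
cost $2^k$ gates per angle. The next lemma shows that many angles can share their
gates, at a constant cost per angle. It adapts the alternating sums of
\citet{Lin71}. We keep a single level of the subset lattice, which makes all cross
terms vanish.

\begin{lemma}\label{lem:weigh}
Let $k\ge1$ and $w\ge8^k$ be integers, and let $r=\lceil w/8\rceil$. There are
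vectors $h(a,j)\in\{0,1\}^w$, for $1\le a\le r$ and $0\le j<2^k$, such that for every
$\varphi\in\IR^r$ some $\theta\in\IR^w$ satisfies
\[
 \langle\theta,h(a,j)\rangle=j\varphi_a\qquad\text{for all }a,j.
\]
\end{lemma}

\begin{proof}
We first use the $k$-element subsets $a$ of $\{1,\dots,3k\}$ as addresses, and the
subsets $S$ with at most $k$ elements as coordinates. There are $r_0=\binom{3k}k$
addresses. Since $\binom{3k}{i-1}\le\frac12\binom{3k}i$ for $1\le i\le k$, there are
at most $2r_0$ coordinates. Their number is also at most $8^k/2$.

For each $a$ and $j$, choose a family $\mathcal S_{a,j}$ of exactly $j$ subsets of
$a$. Put
\[
 g(a,j)_S=(-1)^{|S\cap a|}\,\mathbf 1[S\cap a\in\mathcal S_{a,j}],\qquad
 \vartheta_S=(-1)^{|S|}\sum_{b\supseteq S}\varphi_b,
\]
where $b$ ranges over addresses. Then
\[
 \langle\vartheta,g(a,j)\rangle
 =\sum_b\varphi_b\sum_{S\subseteq b}(-1)^{|S|}g(a,j)_S .
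\]
If $b\ne a$, there is an element of $b\setminus a$. Adding it to $S$ or removing it
leaves $g(a,j)_S$ unchanged, so the inner sum vanishes. If $b=a$, the inner sum is
$|\mathcal S_{a,j}|=j$.

Write $g=g^+-g^-$ with $0$--$1$ vectors $g^\pm$, and take $h=(g^+,g^-)$ and
$\theta=(\vartheta,-\vartheta)$. This serves $r_0$ addresses with
$w_0\le\min\{4r_0,8^k\}$ coordinates. Finally, place
$\lfloor w/w_0\rfloor\ge w/(2w_0)$ copies of the construction on disjoint sets of
coordinates, padding with zeros. Together they serve at least $w/8$ addresses.
\end{proof}

Call a family of qubit circuits on a common architecture a \emph{phase family} if
every gate is a one-qubit gate, a CNOT or a controlled phase, and the members differ
only in the angles of the controlled phases.

\begin{lemma}\label{lem:memory}
There is a constant $c_0\ge1$ such that, for every $k\ge1$, some phase family of size
$\gamma_k\le2^{c_0k}$ and depth at most $c_0k$ has a neutral probe and stores at
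least $k\gamma_k/56$ bits with contrast $1$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:weigh} with $w=8^k$ and $r=w/8$. Let $R$ be a power of two, to
be chosen below. We store an arbitrary table of $k$-bit integers $b(v,a)$, for
$1\le v\le R$ and $1\le a\le r$. For each $v$, let $\theta^v\in\IR^w$ be the vector
that the lemma assigns to the angles $\varphi_a=2\pi b(v,a)/2^k$.

The input is a computational basis state. It specifies an address $a$, a bit position
$\nu\in\{1,\dots,k\}$, and a row $v$. The row is given by $Rw$ selector qubits, where
selector $(v',i)$ is $\ket1$ if and only if $v'=v$. All other qubits start in
$\ket0$. They include a $k$-qubit register $J$, a $w$-qubit register $H$ and an
output qubit. Let $W$ be the following circuit.
\begin{enumerate}
\item Apply a Hadamard gate to each qubit of $J$.
\item Reversibly compute $h(a,j)$ into $H$, where $j$ is the content of $J$.
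\item Spread each bit $H_i$ over $R$ qubits with a binary tree of CNOTs. For every
$v'$ and $i$, apply the controlled phase with angle $\theta^{v'}_i$ to copy $v'$ of
$H_i$ and selector $(v',i)$. Undo the trees.
\item Undo step (2).
\item Apply the inverse Fourier transform modulo $2^k$ to $J$.
\end{enumerate}
Steps (2)--(4) multiply $\ket j$ by
$e^{i\langle\theta^v,h(a,j)\rangle}=e^{2\pi ijb(v,a)/2^k}$ and restore the workspace.
So $W$ leaves $J$ exactly in the state $\ket{b(v,a)}$.

The complete circuit applies $W$, adds bit $\nu$ of $J$ to the output qubit, and
applies $W^{-1}$. It flips the output qubit if bit $\nu$ of $b(v,a)$ is $1$, and it
restores every other qubit. On the probe whose two components both equal the input,
the probability is therefore $1$ minus that bit. Hence the family stores
$Rrk=Rwk/8$ bits with contrast $1$. If all selectors are $\ket0$, then $W$ leaves $J$
in $\ket0$ whatever the angles are, which gives a neutral probe.

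It remains to count gates. Any function from $O(k)$ bits to $2^{O(k)}$ bits can be
computed reversibly, with clean workspace, in size $2^{O(k)}$ and depth $O(k)$. To do
so, copy the inputs, compute all minterms by trees of Toffoli gates, copy the
minterms, and sum them by trees of CNOTs. Then copy out the result and uncompute.
Each Toffoli gate is a constant-size circuit of CNOTs and one-qubit gates. The exact
Fourier transform takes $O(k^2)$ gates of the permitted types and depth $O(k)$
\citep{MN01}.

Thus, outside the two occurrences of step (3), the complete circuit has depth $O(k)$
and at most $2^{ck}$ gates, for an absolute integer $c$ independent of $R$. Choose
$R=2^{ck}$. Each occurrence of step (3) has at most $3Rw$ gates and depth $2ck+1$.
So $\gamma_k\le7Rw=2^{O(k)}$, the depth is $O(k)$, and $Rwk/8\ge k\gamma_k/56$.
\end{proof}

We next exchange depth for contrast by postselected teleportation, as in
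\citet{TD04}. The probe must be able to switch the teleportation off. Otherwise every
copy of the circuit would contribute its own loss of probability.

\begin{lemma}\label{lem:teleport}
Suppose that a phase family of size $\gamma'$ stores $m$ bits with contrast $1$. Then
a family of unitary circuits on a common architecture of size at most $5\gamma'$ and
depth at most $3$ has a neutral probe and stores $m$ bits with some contrast
$c\ge16^{-\gamma'}$.
\end{lemma}

\begin{proof}
Give each gate one or two fresh qubits of its own, which we call its ports. The
original circuit has $E\le2\gamma'$ wire segments that join a port $p$ of one gate to
a port $p'$ of a later gate. For each segment add a qubit $e$. In the first layer,
apply a CNOT from each $e$ to its $p'$. In the second, apply all the original gates
to their ports. In the third, apply a CNOT from each $e$ to its $p$. Each port has at
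most one incoming and one outgoing segment, so these are valid layers. The size is
$\gamma'+2E\le5\gamma'$.

Given an original probe $(x,y)$, prepare the first port of wire $i$ in $\ket{y_i}$
and test its last port against $\ket{x_i}$. For each segment, prepare $e,p'$ in
$\ket+\ket0$ and test $e,p$ against $\ket+\ket0$. This is a product probe. With
$\ket\Omega=(\ket{00}+\ket{11})/\sqrt2$, each segment contributes the map
\[
 \bra\Omega_{ep}\,\ket\Omega_{ep'}
 =\tfrac12\bigl(\ket0_{p'}\bra0_p+\ket1_{p'}\bra1_p\bigr).
\]
Every probability of the original family is therefore multiplied by exactly
$c=4^{-E}$.

Now prepare all qubits in $\ket0$ instead. The qubits $e$ remain in $\ket0$, so the
first and third layers act trivially. The two-qubit gates of the second layer fix
$\ket{00}$, and its one-qubit gates are the same for all members of the family. The
output is thus a product state that does not depend on the angles. Testing against it
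gives a neutral probe.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:store}]
We take the best of three constructions. First, a single layer of $\gamma$ gates
$Z^b\otimes Z^{b'}$ stores $2\gamma$ bits with contrast $1$. To read a bit, prepare
and test its qubit in $\ket+$ and all other qubits in $\ket0$.

Second, let $k_1=\lfloor\min\{\delta,\log\gamma\}/c_0\rfloor$. If $k_1\ge1$, the
family of Lemma~\ref{lem:memory} with $k=k_1$ has size at most $\gamma$ and depth at
most $\delta$. Taking $\lfloor\gamma/\gamma_{k_1}\rfloor$ disjoint copies stores
$\Omega(\gamma k_1)$ bits with contrast $1$.

Third, let $k_2=\lfloor(\min\{\lambda(\alpha),\log\gamma\}-3)/c_0\rfloor$. If
$k_2\ge1$, then $\alpha<1/4$ and
$\gamma_{k_2}\le\frac18\min\{\log(1/\alpha),\gamma\}$. Lemma~\ref{lem:teleport} turns
the corresponding family into one of depth at most $3$ and size at most
$5\gamma_{k_2}\le\gamma$, with contrast at least $\sqrt\alpha>2\alpha$. Taking
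$\lfloor\gamma/(5\gamma_{k_2})\rfloor$ disjoint copies stores $\Omega(\gamma k_2)$
bits.

The claim follows, because
$\min\{\delta+\lambda(\alpha),\log\gamma\}\le c_0(k_1+k_2+2)+3=O(\max\{1,k_1,k_2\})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
The upper bound follows from Theorem~\ref{thm:upper}. For $\delta\ge3$, the lower
bound follows from Proposition~\ref{prop:store}. For $\delta\in\{1,2\}$ we have
$\Phi=O(\gamma\min\{\lambda(\alpha),\log\gamma\})$. This is attained by one layer of
gates on $2\gamma$ qudits, by Theorem~\ref{thm:brick} below, whose proof does not use
the present theorem.
\end{proof}

\subsection{Variable Circuit Structure}

When the wiring is free, neither depth nor margin affects the worst case.

\begin{theorem}\label{thm:variable}
Let $\gamma\ge2$ and $\delta\ge1$. For every number $n$ of qudits,
\[
 \Pdim(\cF_{\delta,\gamma})=O(d^4\gamma\log\gamma),\qquad
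 \Pdim(\cG_{\delta,\gamma})=O(d^8\gamma\log\gamma).
\]
For $n=2\gamma$, unitary circuits of depth one store $\Omega(\gamma\log\gamma)$ bits
with contrast $1$. For this $n$, both classes therefore have fat-shattering dimension
$\Theta_d(\gamma\log\gamma)$ at every margin $0<\alpha\le1/2$.
\end{theorem}

\begin{proof}
The upper bounds are a routine union bound. Since $n\le2\gamma$, there are at most
$A=(4\gamma^2+1)^\gamma$ ordered lists of at most $\gamma$ gate positions. Apply
Lemma~\ref{lem:count} with this $A$ and $D=2\gamma$.

For the lower bound, let $q=2^k$ be the largest power of two not exceeding $\gamma$.
Take qubits $Q_p$ for $p\in\IZ_q$ and $Q'_u$ for $u\in\{0,1\}^k$. Given a bijection
$\sigma:\{0,1\}^k\to\IZ_q$, apply a controlled-$Z$ gate to each pair
$Q'_u,Q_{\sigma(u)}$. Pair the remaining qubits by identity gates.

The probe indexed by $(p,\nu)$ has $x=y$, with $Q_p$ in $\ket+$, each $Q'_u$ in
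$\ket{u_\nu}$, and all other qubits in $\ket0$. The circuit turns $Q_p$ into $\ket-$
exactly when $\sigma^{-1}(p)_\nu=1$, and changes nothing else. The probability is
thus $1-\sigma^{-1}(p)_\nu$. By Lemma~\ref{lem:perm}, more than $qk/10$ bits are
stored.
\end{proof}

\subsection{Extension to Brickwork Circuits}

The architectures in Proposition~\ref{prop:store} were built for the purpose.
Theorem~\ref{thm:upper} is also tight for the standard one-dimensional architecture.
In the \emph{brickwork} architecture $\mathcal B_{n,\delta}$, layer
$\tau\in\{1,\dots,\delta\}$ consists of all pairs $(p,p+1)$ with $1\le p<n$ and
$p\equiv\tau\pmod2$.

\begin{theorem}\label{thm:brick}
Let $n\ge4$ be even, $1\le\delta\le n$ and $0<\alpha\le1/4$. For
$\cN=\mathcal B_{n,\delta}$, both $\cF_\cN$ and $\cG_\cN$ have
$\alpha$-fat-shattering dimension
\[
 \Theta_d\bigl(n\delta\cdot\min\{\log\delta+\lambda(\alpha),\ \log n\}\bigr).
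\]
\end{theorem}

The proof is given in the Appendix.

\begin{remark}
\citet[Remark~3.6]{CD20} observe that the pseudo-dimension and the fat-shattering
dimension agree once gates may be arbitrary matrices. For physical gates they differ.
Brickwork circuits of constant depth have fat-shattering dimension $\Theta_d(n)$ at
constant margin. Letting $\alpha\to0$ shows that their pseudo-dimension is
$\Theta_d(n\log n)$. The two have the same order only when
$\alpha\le\exp(-n^{\Omega(1)})$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:upper} fails if both components of a probe may be entangled.
Consider one layer of gates $\mathrm{diag}(1,e^{i\theta_j})$ on $w$ qubits. For
$h\ne0$, the input $(\ket{0^w}+\ket h)/\sqrt2$ and the test
$(\ket{0^w}-\ket h)/\sqrt2$ give probability $\sin^2(\langle\theta,h\rangle/2)$. By
Step 2 of the Appendix, these functions $\frac14$-shatter $\Omega(w\log w)$ vectors
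$h$.
\end{remark}

\section{Application: Learnability of Quantum Circuits}\label{sec:learning}

We now return to the realizable learning problem of \citet[Sec.~4.2]{CD20}. A learner
for a class $\cF$ receives $m$ examples $(z_i,f_*(z_i))$. The target $f_*\in\cF$ is
unknown, and the probes $z_i$ are drawn independently from an unknown distribution
$\mathcal D$. With probability at least $1-\eta$, the learner must output a function
$\hat f$ such that
\[
 \IP_{z\sim\mathcal D}\bigl[\,|\hat f(z)-f_*(z)|>\beta\,\bigr]\le\varepsilon .
\]
Let $m_\cF(\beta,\varepsilon,\eta)$ be the least $m$ for which some learner achieves
this for all $f_*$ and $\mathcal D$. We allow $\hat f\notin\cF$. Caro and Datta
require the output to be a circuit, and the last sentence of the theorem covers that
case.

\begin{theorem}\label{thm:learning}
Let $\gamma\ge2$, $0<\beta\le1/4$, $0<\varepsilon\le1/8$ and $0<\eta\le1/100$.
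\begin{enumerate}
\item[(i)] For $\delta\ge3$, with the maximum taken over architectures of size at
most $\gamma$ and depth at most $\delta$,
\[
 \max_\cN m_{\cF_\cN}(\beta,\varepsilon,\eta)
 =\Theta_d\left(\frac{\Phi(\gamma,\delta,\beta)+\log(1/\eta)}{\varepsilon}\right).
\]
The upper bound also holds for $\delta\in\{1,2\}$.
\item[(ii)] For $\delta\ge1$, with the maximum taken over the number of qudits,
\[
 \max_n m_{\cF_{\delta,\gamma}}(\beta,\varepsilon,\eta)
 =\Theta_d\left(\frac{\gamma\log\gamma+\log(1/\eta)}{\varepsilon}\right).
\]
\end{enumerate}
The same holds with $\cG$ in place of $\cF$. If the first term in each numerator is
multiplied by $\log(1/\varepsilon)$, it suffices to output any circuit of the class
that fits all labels to within $\beta/4$.
\end{theorem}

\begin{proof}
We start with the lower bounds. Proposition~\ref{prop:store} and
Theorem~\ref{thm:variable} give circuits that store $V\ge2$ bits with contrast
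$c>2\beta$, where $V=\Omega(\Phi(\gamma,\delta,\beta))$ in (i) and
$V=\Omega(\gamma\log\gamma)$ in (ii). For small $\gamma$ in (ii), use the single
layer that stores $2\gamma$ bits. Restrict $f_*$ to these circuits and $\mathcal D$
to the $V$ probes. The labels are then $c$ times the values of an arbitrary Boolean
function on $V$ points, and any prediction within $\beta$ rounds to the correct bit.
Theorem~\ref{thm:pac}(c) applies.

For the upper bounds, assign to each circuit $\xi$ of the class a function
$\tilde f_\xi$ with $|\tilde f_\xi-f_\xi|\le\beta/4$, as follows. In (i), if
$\delta+\lambda(\beta)\le\log\gamma$, use Lemma~\ref{lem:surrogate} with
$\ell=\lceil\ln(4/\beta)\rceil$. In all other cases put $\tilde f_\xi=f_\xi$. Fix the
target $f_*$ and define
\[
 E_\xi(z)=\mathbf 1\bigl[\,|\tilde f_\xi(z)-f_*(z)|>\beta/2\,\bigr].
\]
For a fixed architecture and probe, $E_\xi(z)$ is determined by the signs of at most
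three polynomials in $\xi$. As in the proofs of Theorems~\ref{thm:upper} and
\ref{thm:variable}, Lemma~\ref{lem:count} bounds the VC-dimension of
$\mathcal H=\{E_\xi\}$ by $O_d(\Phi(\gamma,\delta,\beta))$ in (i) and by
$O_d(\gamma\log\gamma)$ in (ii).

The class $\mathcal H$ contains the zero function, which arises from the target
circuit. A circuit that fits a label to within $\beta/4$ has $E_\xi=0$ at that probe.
Conversely, $E_\xi(z)=0$ implies $|f_\xi(z)-f_*(z)|\le\beta$. Applying
Theorem~\ref{thm:pac}(a) to $\mathcal H$, with the zero function as the target, proves
the last assertion.

To remove the factor $\log(1/\varepsilon)$, let the learner form the subsamples of
Theorem~\ref{thm:pac}(b). On each of them it selects, by a fixed rule, a circuit that
fits the labels exactly. It outputs the pointwise median $\hat f$ of the resulting
functions $f_\xi$. For fixed $f_*$, the map from a subsample to $E_\xi$ is a
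consistent rule for $\mathcal H$ and the zero target. The class $\mathcal H$ enters
only the analysis, so the learner need not know it. With probability at least
$1-\eta$, a strict majority of the $E_\xi(z)$ vanish for all $z$ outside a set of
measure $\varepsilon$. At such $z$, more than half of the predictions lie in
$[f_*(z)-\beta,f_*(z)+\beta]$, and hence so does their median.
\end{proof}

For comparison, the bound of \citet[Corollary~4.6]{CD20} for unknown architectures has
leading term $\delta\gamma^2\log\gamma/\varepsilon$, times a squared logarithm.
Theorem~\ref{thm:learning} shows that $\gamma\log\gamma/\varepsilon$ is the limit of
any improvement. It also measures the value of knowing the wiring. At constant margin
and confidence, this knowledge reduces the worst-case sample complexity by a factor of
order $\max\{1,(\log\gamma)/\delta\}$.

\section{Open Problems}\label{sec:open}

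Our bounds match only for fixed $d$. The upper bounds carry a factor $d^4$ or $d^8$,
while the constructions use qubits. How does the dependence on $d$ interact with depth
and margin?

At depths one and two we have determined the fat-shattering dimension, but not the
sample complexity at small margins. The construction in the Appendix has nonzero
labels that vary with the stored data. Do exact labels remove the term
$\log\log(1/\beta)$ at these depths? We also do not know whether a learner that must
output a single circuit needs the factor $\log(1/\varepsilon)$.

Finally, Theorem~\ref{thm:upper} is not tight for every architecture. Many
consecutive gates on one pair of qudits have a large light cone, yet they express no
more than a single gate. Is there a combinatorial parameter that gives the
fat-shattering dimension of each architecture up to a constant factor?

\appendix
\section{Proof of Theorem \ref{thm:brick}}

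The past or future of a brickwork gate contains at most $i+1$ gates in the layer at
distance $i$. Hence $L\le\delta^2$. The size is at most $n\delta/2\le n^2/2$, so
Theorem~\ref{thm:upper} gives the upper bound. We prove the lower bound in four steps.

\medskip\noindent\textbf{Step 1: Tiles.}
Let $w$ be the largest odd integer with $2w-1\le\delta$. Then
$\delta/4\le w\le\delta$, and $2w\le n$ because $n$ is even. Starting at the left end
of the line, mark off $t=\lfloor n/(2w)\rfloor\ge n/(4w)$ consecutive \emph{tiles} of
$2w$ qubits. Note that
\begin{equation}\label{eq:tiles}
 tw^2\ge n\delta/16,\qquad \log t\ge\log n-\log\delta-2 .
\end{equation}

In each tile we move the left $w$ qubits through the right $w$ qubits. Number each
half from the center outward. Left qubit $i$ crosses right qubit $j$ in layer
$i+j-1$, at positions $w-i+j$ and $w-i+j+1$ of the tile. Since $w$ is odd, this is a
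gate position of the brickwork architecture. Place there a controlled phase with a
free angle $\theta_{ij}$, followed by a swap. The angles in different tiles are
independent. All other gates are identities, and qubits outside the tiles are prepared
and tested in $\ket0$.

Write $\ket{\psi(\varphi)}=(\ket0+e^{i\varphi}\ket1)/\sqrt2$. Prepare the left half of
a tile in a basis state $\ket h$, right qubit $j$ in $\ket+$, and the other right
qubits in $\ket0$. The output is a product state. Right qubit $j$ has become
$\ket{\psi(\sum_i\theta_{ij}h_i)}$, and all other qubits are in known basis states at
known positions. Test those against their values, and test right qubit $j$ against
$\ket{\psi(\omega+\pi)}$ for an angle $\omega$ of our choice. The tile then
contributes the factor
\begin{equation}\label{eq:factor}
 \sin^2\Bigl(\tfrac12\Bigl(\sum_i\theta_{ij}h_i-\omega\Bigr)\Bigr)
\end{equation}
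to the probability. A tile that is prepared and tested in $\ket{0^{2w}}$ contributes
the factor $1$. We treat all tiles not mentioned in a probe in this way.

Taking unit vectors $h$, angles in $\{0,\pi\}$ and $\omega=0$ already stores $tw^2$
bits with contrast $1$.

\medskip\noindent\textbf{Step 2: The contribution of depth.}
Suppose $w\ge8$. Apply Lemma~\ref{lem:weigh} with $k=\lfloor(\log w)/3\rfloor$, and
put $\kappa=\lceil k/2\rceil$. Given bits $b_{a,\nu}$ for
$1\le a\le\lceil w/8\rceil$ and $0\le\nu<\kappa$, let
\[
 \varphi_a=\pi\sum_{\nu=0}^{\kappa-1}b_{a,\nu}4^{-\nu},
\]
and let $\theta$ be the corresponding vector. Since $4^\nu<2^k$, the vector
$h(a,4^\nu)$ is defined, and
\[
 \langle\theta,h(a,4^\nu)\rangle=4^\nu\varphi_a\equiv\pi b_{a,\nu}+\rho\pmod{2\pi}
 \qquad\text{for some }0\le\rho<\pi/3 .
\]
Thus $\sin^2(\langle\theta,h(a,4^\nu)\rangle/2)$ is at most $1/4$ if $b_{a,\nu}=0$,
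and at least $3/4$ if $b_{a,\nu}=1$.

By \eqref{eq:factor} with $\omega=0$, this can be done independently for each of the
$w$ right qubits in each tile. So at least $tw^2\kappa/8$ probes are
$\frac14$-shattered. Together with Step 1, which covers $w<8$, we obtain
\begin{equation}\label{eq:depth}
 \fat_{\cF_\cN}(\alpha)=\Omega\bigl(n\delta(1+\log\delta)\bigr).
\end{equation}

\medskip\noindent\textbf{Step 3: The contribution of the margin.}
Now let $k=\lfloor\min\{\log t,\lambda(\alpha)/2\}\rfloor$ and $q=2^k$, and suppose
$k\ge1$. Then $q\le t$ and $q^q\le2^{q^2}\le1/\alpha$. Form $\lfloor t/q\rfloor$
disjoint groups of $q$ tiles, and index the tiles in each group by $u\in\{0,1\}^k$.

Fix a group and a crossing $(i,j)$. Given a bijection $\sigma:\{0,1\}^k\to\IZ_q$, set
$\theta_{ij}=2\pi\sigma(u)/q$ in tile $u$. For $p\in\IZ_q$ and $1\le\nu\le k$,
consider the probe that reads right qubit $j$ in every tile $u$ of the group with
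$u_\nu=1$, using the $i$th unit vector as $h$ and $\omega=2\pi p/q$. By
\eqref{eq:factor}, its probability is
\[
 \prod_{u:\,u_\nu=1}\sin^2\frac{\pi(\sigma(u)-p)}{q}.
\]
This vanishes exactly when $\sigma^{-1}(p)_\nu=1$. Otherwise each of the $q/2$ factors
is at least $(2/q)^2$, so the probability is at least $(2/q)^q\ge2\alpha$. By
Lemma~\ref{lem:perm}, more than $qk/10$ of these probes are $\alpha$-shattered, with
all thresholds equal to $\alpha$.

Probes belonging to different groups or different crossings depend on disjoint sets of
angles, so the union of the shattered sets is shattered. Therefore
\begin{equation}\label{eq:margin}
 \fat_{\cF_\cN}(\alpha)\ge\lfloor t/q\rfloor\,w^2\,\frac{qk}{10}
 \ge\frac{tw^2k}{20}\ge\frac{n\delta k}{320}.
\end{equation}
The resulting inequality also holds trivially when $k=0$.

\medskip\noindent\textbf{Step 4: Conclusion.}
By \eqref{eq:depth} and \eqref{eq:margin}, the dimension is
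$\Omega(n\delta(1+\log\delta+k))$, with $k$ as in Step 3. The last factor is at least
$1$, and by \eqref{eq:tiles} it satisfies
\[
 1+\log\delta+k\ \ge\ \log\delta+\min\{\log t,\lambda(\alpha)/2\}
 \ \ge\ \min\{\log n-2,\ \log\delta+\lambda(\alpha)/2\}.
\]
It is therefore $\Omega(\min\{\log\delta+\lambda(\alpha),\log n\})$, which completes
the proof. \qed

\end{document}
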